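# Polynomial-time search for linear optimal policies in linearly-solvable diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that policy search in finite-horizon linearly-solvable diffusions takes polynomial time when the optimal control is a bounded linear combination of given features, which must be bounded and sufficiently regular in time. The learner starts from a fixed state and observes the features, the noisy control input, and one noisy cost per episode. It needs no model, no mid-episode resets and no coverage assumption, and its regret is polylogarithmic in the number of episodes. We also show that linear solvability is what makes this possible. If the noise is removed, or further noise is added outside the control channel, the same learning problem (in which coefficients may depend on the past) has no polynomial-time solution unless NP = RP.

## 1 Introduction

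A stochastic control problem is linearly-solvable when the noise enters through the control channel with a covariance matched to the control cost [5, 8, 14]. The exponentiated Bellman equation is then linear. In high dimensions one must still search within a parameterized family of policies. For this purpose Todorov [15] derived natural policy gradients, as well as a Gauss-Newton method whose convergence he left open. Related path-integral methods appear in [9, 11, 12]. The objective is not convex, so a basic question remains: does linear solvability make it any easier to find a globally good policy?

We answer this question for finite-horizon problems with a fixed initial state, bounded and regular features, and an observable control input. Suppose the optimal control is linear in $d$ features with bounded weights. Theorem 1 gives a safeguarded Gauss-Newton method which runs in polynomial time and has polylogarithmic regret. If the features represent the optimal control only up to a uniform error $\Delta$, below an inverse-polynomial threshold, the additional cost per episode is $d^2\Delta^2$ up to logarithms. Theorem 2 shows that, with no noise or with extra noise, even regret $N^{1-\alpha}$ over $N$ episodes (times a polynomial in the problem parameters) is unattainable in polynomial time unless NP = RP. Both theorems concern systems whose coefficients may depend on the past.

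Global guarantees for policy gradient rely on structure such as linear dynamics [4] or closure of the policy class under policy improvement [2]. In general MDPs, a linear optimal value function does not ensure polynomial sample complexity [17] or polynomial time [7]. The closest positive result is due to Foster, Mhammedi and Rohatgi [6], who learn KL-regularized MDPs with a linear optimal state-action value function. Their method resets the system to previously visited states, and its guarantee is a sample bound polynomial in the number of time steps. For diffusions, Mou [10] obtains oracle inequalities using known dynamics and a class of value functions, while Blanchet, Hao and Xu [3] obtain logarithmic regret using a linear model of the drift. To our knowledge, Theorem 1 is the first polynomial-time guarantee for general nonlinear diffusions of this type which models only the optimal policy and uses only complete episodes.

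Section 2 treats problems that are linearly-solvable, and Section 3 treats problems that are not.

## 2 Linearly-solvable problems

We first recall the identity on which the analysis rests, then derive the method, and finally prove the guarantee. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

### 2.1 Background on linearly-solvable diffusions

After rescaling time, cost and control, a finite-horizon linearly-solvable diffusion has the form

$$d\mathbf x=\mathbf a(t,\mathbf x)\,dt+B(t,\mathbf x)\,dX,\qquad dX=\mathbf u\,dt+d\omega,\qquad 0\le t\le 1 \tag{1}$$

Here $\omega$ is standard Brownian motion in $\mathbb R^m$ and $\mathbf x(0)$ is fixed. We call $X$ the *input*. The state cost of a trajectory is $S=\int q\,dt+q_f(\mathbf x(1))$, and the objective is $J(\mathbf u)=\mathbb E\left[S+\frac12\int|\mathbf u|^2dt\right]$.

If the optimal cost-to-go $v^*$ is smooth, the optimal control is $\mathbf u^*=-B^{\mathsf T}\nabla v^*$. Ito's formula and the Hamilton-Jacobi-Bellman equation give $dv^*=(\frac12|\mathbf u^*|^2-q)\,dt-\mathbf u^{*\mathsf T}dX$. With $c^*=v^*(0,\mathbf x(0))$ this yields the known identity [11, 13]

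$$S=c^*-\int\mathbf u^{*\mathsf T}dX+\tfrac12\int|\mathbf u^*|^2dt \tag{2}$$

It holds almost surely under every bounded control. When $\mathbf u^*$ is bounded, taking expectations gives

$$J(\mathbf u)=c^*+\tfrac12\,\mathbb E\int|\mathbf u-\mathbf u^*|^2dt \tag{3}$$

We use nothing about (1) except (2). From now on, a *linearly-solvable problem* is any functional $S$ of the input path which satisfies (2) for some number $c^*$ and some bounded non-anticipating functional $\mathbf u^*$. Coefficients may therefore depend on the past, and the dimension of the state plays no role.

### 2.2 Policy parameterization and learning protocol

Policies have the form $\mathbf u=\Phi(t)\mathbf w$, where the feature matrix $\Phi(t)\in\mathbb R^{m\times d}$ is a non-anticipating functional of the input. The parameterization in [15] is the case $\Phi=-B^{\mathsf T}\nabla_{\mathbf x}\mathbf f^{\mathsf T}$ for state features $\mathbf f$. We assume the following, for known numbers $L,\kappa\ge1$ and $\Delta\ge0$.

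**(A1)** $|\Phi(t)|^2\le L$ always, and $|c^*|\le L$.

**(A2)** There is an unknown $\mathbf w^*$ with $|\mathbf w^*|\le1$ such that $|\mathbf u^*(t)-\Phi(t)\mathbf w^*|\le\Delta$ always.

**(A3)** For every power of two $H$, every $U$, and every control with $|\mathbf u|\le U$,
$$\mathbb E\int\left|\Phi(t)-\Phi(\lfloor Ht\rfloor/H)\right|^2dt\le\kappa(1+U)^2/H$$

Assumption (A3) allows the controller to be digital. It holds, for example, when $\mathbf a$ and $B$ are bounded and $\Phi$ is a Lipschitz function of $(t,\mathbf x)$.

The learner picks a power of two $H$ and runs $N\ge2$ episodes. Let $h=1/H$. At each time $jh$ it sees $X(jh)$ and $\Phi_j=\Phi(jh)$, and chooses a control which is held until time $(j+1)h$. At the end of the episode it sees $X(1)$ and the *return* $y=S+\nu$. Given everything that precedes it, $\nu$ is zero-mean and $\sigma$-sub-Gaussian for a known $\sigma\ge1$.

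The regret $\mathrm{Reg}(N)$ is the expected total cost of the $N$ episodes minus $Nc^*$. We write $J(\mathbf w)$ for the cost of the sampled policy $\mathbf u=\Phi_j\mathbf w$.

**Example (a trap for policy gradient).** Let $m=d=1$ and $S=0$, so that $w^*=0$ is exactly optimal. Let $\Phi=1$ for $t<\frac12$. For $t\ge\frac12$ let $\Phi=10$ if $X(\frac12)<1$, and $\Phi=0$ otherwise. Then
$$J(w)=\tfrac14w^2\left(1+100\Pr\left[\mathcal N(w/2,1/2)<1\right]\right)$$
Thus $J(2)=51$, $J(10)<26$ and $J(20)\ge100$. There is a local minimum in $(2,20)$ with cost above $1$, while the optimal cost is $0$. Rescaling the feature moves this minimum into the unit ball.

### 2.3 A cost-to-go approximator built from the policy features

When $\mathbf u^*=\Phi\mathbf w^*$, equation (2) is quadratic in $\mathbf w^*$. We make it linear by treating $\mathbf w^*\mathbf w^{*\mathsf T}$ as a separate unknown. Tensor lifts of this kind were used for planning in [16]. Define

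$$\theta^*=\left(c^*/L,\ \mathbf w^*,\ \mathbf w^*\mathbf w^{*\mathsf T}\right)$$

This vector lies in a Euclidean space of dimension $n=(d+1)(d+2)/2$, whose third block consists of symmetric matrices. Note that $|\theta^*|^2\le3$. Let $M_j=h\Phi_j^{\mathsf T}\Phi_j$, which is the Fisher information of step $j$. Define the path features

$$\mathbf z_0=(L,0,0),\qquad \mathbf z_{j+1}=\mathbf z_j+\left(0,\ -\Phi_j^{\mathsf T}\big(X((j+1)h)-X(jh)\big),\ \tfrac12M_j\right) \tag{4}$$

On step $j$ let $\bar{\mathbf u}=\Phi_j\mathbf w^*$, and let $\varepsilon=\mathbf u^*-\bar{\mathbf u}$. Substituting in (2) gives

$$y=\theta^{*\mathsf T}\mathbf z_H+\nu+\zeta,\qquad \zeta=-\int\varepsilon^{\mathsf T}d\omega-\int\varepsilon^{\mathsf T}(\mathbf u-\bar{\mathbf u})\,dt+\tfrac12\int|\varepsilon|^2dt \tag{5}$$

Every return is therefore an approximate linear equation for $\theta^*$.

Write the control on step $j$ as the current policy plus an exploration term:

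$$\mathbf u=\Phi_j\mathbf w+\mathbf e_j/\sqrt h \tag{6}$$

With independent standard normal vectors $\xi_j$, the recursion (4) becomes

$$\mathbf z_{j+1}=\mathbf z_j+\mathbf g_j+D_j(\mathbf e_j+\xi_j) \tag{7}$$

where $\mathbf g_j=(0,-M_j\mathbf w,\frac12M_j)$ and $D_j\xi=(0,-\sqrt h\,\Phi_j^{\mathsf T}\xi,0)$. The drift $\mathbf g_j$ is, up to sign, the auxiliary feature vector of [15] computed from $\mathbf z$. It satisfies

$$\theta^{*\mathsf T}\mathbf g_j=-\tfrac12\mathbf w^{\mathsf T}M_j\mathbf w+\tfrac12(\mathbf w-\mathbf w^*)^{\mathsf T}M_j(\mathbf w-\mathbf w^*) \tag{8}$$

Dropping the last term gives a second kind of linear equation for $\theta^*$. It is the Gauss-Newton linearization of the Bellman equation for the approximator $\theta^{\mathsf T}\mathbf z$.

We will maintain an estimate $\hat\theta$, with middle block $\mathbf w$, and a positive definite matrix $P$ such that

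$$(\hat\theta-\theta^*)^{\mathsf T}P(\hat\theta-\theta^*)\le1 \tag{9}$$

Define $\|\mathbf z\|^2=\mathbf z^{\mathsf T}P^{-1}\mathbf z$ and $\rho_j=\operatorname{trace}(D_j^{\mathsf T}P^{-1}D_j)$. Then (9) implies

$$(\mathbf w-\mathbf w^*)^{\mathsf T}M_j(\mathbf w-\mathbf w^*)=|D_j^{\mathsf T}(\hat\theta-\theta^*)|^2\le\rho_j \tag{10}$$

The number $\rho_j$ has three roles. It bounds the loss of the current policy on step $j$. It bounds the linearization error in (8). Finally, because noise and control share a channel, it is exactly the variance which the noise adds to $\mathbf z$, measured in the norm $\|\cdot\|$.

This leads to two cases. If $\|\mathbf g_j\|$ is much larger than $\rho_j$, the Gauss-Newton equation is accurate enough to use, however far $\mathbf w$ is from $\mathbf w^*$. Otherwise the drift is too weak to hold $\mathbf z$ near the origin against the noise. A poor policy then makes $\|\mathbf z\|$ grow, and the return will be informative provided $\mathbf z$ does not wander back before the episode ends. The exploration term is chosen to prevent that.

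### 2.4 A safeguarded Gauss-Newton method

The constants are

$$\ell=\log H,\qquad \Gamma=5n\ell,\qquad K=4\sqrt\Gamma,\qquad r=\frac1{4K},\qquad \lambda=\frac{16\ell}{r^2},\qquad U=8\lambda r\sqrt L$$

$$\eta=2\Delta^2+2H^{-1/2},\qquad s_1^2=32\sigma^2\Gamma,\qquad s_0^2=s_1^2+200\,\ell N\eta$$

Here $H\ge4$ is the smallest power of two with $H\ge(\kappa NU)^{12}$. Since $U^2=1024\,\ell\lambda L=2^{22}\ell^2\Gamma L$ grows only polylogarithmically with $H$, such an $H$ exists and is polynomial in $d,L,\kappa,N$.

Initialize $P=I/48$ and $\mathbf b=0$. To *add the equation* $\theta^{\mathsf T}\mathbf f=t$ *with scale* $s$ means to update $P\leftarrow P+\mathbf f\mathbf f^{\mathsf T}/s^2$ and $\mathbf b\leftarrow\mathbf b+\mathbf ft/s^2$. Each episode proceeds as follows.

1. Compute $\hat\theta=P^{-1}\mathbf b$. Let $\mathbf w$ be its middle block, projected onto the ball of radius 8.
2. Call step $j$ *flagged* if $\|\mathbf g_j\|>K\rho_j+h^2$. If step $j$ is not flagged and $\|\mathbf z_j\|\le r\le\max_{i\le j}\|\mathbf z_i\|$, apply (6) with
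$$\mathbf e_j=\tfrac\lambda2D_j^{\mathsf T}P^{-1}(\mathbf z_j+\mathbf g_j) \tag{11}$$
On all other steps apply (6) with $\mathbf e_j=0$.
3. Call the episode *quiet* if no step is flagged and $\|\mathbf z_j\|<r$ for all $j\le H$. Let $A=\sum_{j<H}\rho_j$.
4. Make the first of the following updates that applies, if any.
   - **(a)** If some step was flagged, take the first such $j$ and add $\theta^{\mathsf T}\mathbf g_j=-\frac12\mathbf w^{\mathsf T}M_j\mathbf w$ with scale $\|\mathbf g_j\|$.
   - **(b)** If $\|\mathbf z_H\|\ge r/2$, add $\theta^{\mathsf T}\mathbf z_H=y$ with scale $s_1$.
   - **(c)** If the episode was quiet and $A\le1$, add $\theta^{\mathsf T}\mathbf z_H=y$ with scale $s_0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a linearly-solvable problem satisfying (A1)–(A3), observed as in Section 2.2. Let $\Lambda=\log(2dL\kappa N)$ and suppose that $\Delta^2\le1/(CLd^6\Lambda^5)$. Then the above procedure uses a number of arithmetic operations polynomial in $d,m,L,\kappa,N$, and*

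$$\mathrm{Reg}(N)\le C\left(\sigma^2Ld^8\Lambda^6+d^2\Lambda^2\Delta^2N\right) \tag{12}$$

*The same bound holds for $\sum_k\left(\mathbb EJ(\mathbf w_k)-c^*\right)$, where $\mathbf w_k$ is the weight vector of episode $k$.*

In particular, when $\Delta=0$, a uniformly chosen iterate has expected excess cost at most $\epsilon$ after $\tilde O(\sigma^2Ld^8/\epsilon)$ episodes. The operation count is immediate, since each step costs $O(d^4+md^2)$ once $P^{-1}$ is available. The next two subsections prove (12).

### 2.5 Analysis of one episode

Here $P$ and $\mathbf w$ are fixed, and probabilities are conditional on earlier episodes. We do not assume (9).

Since $P\succeq I/48$ and $H\ge U^2$, we have

$$\rho_j\le48Lh\le\frac1{2\lambda}\le\frac{r^2}{32},\qquad \lambda h\le1 \tag{13}$$

On an unflagged step this gives $\|\mathbf g_j\|\le r/10$. If in addition $\|\mathbf z_j\|\le r$, then $2rK=\frac12$ implies

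$$\|\mathbf z_j+\mathbf g_j\|^2\ge\|\mathbf z_j\|^2-\tfrac12\rho_j-h^2 \tag{14}$$

Also $|\mathbf e_j|\le\lambda r\sqrt{\rho_j}$ on every step. Hence $|\mathbf u|\le(8+7\lambda r)\sqrt L\le U$ always.

Let $Q$ be the event that the episode is quiet, and let $p$ be the probability that it ends with update (a) or (b).

**Lemma 1.** $\Pr[Q^c]\le2p$.

**Proof:** If a step is flagged before $\|\mathbf z_j\|$ first reaches $r$, update (a) is made. In the remaining non-quiet episodes there is a first index $\tau$ with $\|\mathbf z_\tau\|\ge r$, and no earlier step is flagged. Condition on the history up to $\tau$. It suffices to show that (a) or (b) then occurs with probability at least $\frac12$.

For $j\ge\tau$ let $G_j=\exp(-\lambda\|\mathbf z_j\|^2/2)$ if no step before $j$ is flagged, and $G_j=0$ otherwise. Let $\mathbb E_j$ denote expectation given the history up to time $jh$. We claim that

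$$\mathbb E_jG_{j+1}\le e^{\lambda h^2}G_j+H^{-4} \tag{15}$$

We may assume that no step up to and including $j$ is flagged, since otherwise $G_{j+1}=0$. Define
$$W=P^{-1/2}D_jD_j^{\mathsf T}P^{-1/2},\qquad \mathbf v=P^{-1/2}(\mathbf z_j+\mathbf g_j+D_j\mathbf e_j)$$
The matrix $W$ is positive semidefinite with trace $\rho_j$. Integrating over the Gaussian $\xi_j$ in (7) gives

$$\mathbb E_jG_{j+1}=\det(I+\lambda W)^{-1/2}\exp\left(-\tfrac\lambda2\mathbf v^{\mathsf T}(I+\lambda W)^{-1}\mathbf v\right) \tag{16}$$

Suppose first that $\|\mathbf z_j\|\le r$. By (11), $\mathbf v=(I+\frac\lambda2W)P^{-1/2}(\mathbf z_j+\mathbf g_j)$. Since $(I+\frac\lambda2W)^2\succeq I+\lambda W$ and these matrices commute, the quadratic form in (16) is at least $\|\mathbf z_j+\mathbf g_j\|^2$. By (13),
$$\det(I+\lambda W)\ge1+\lambda\rho_j\ge e^{\lambda\rho_j/2}$$
The determinant therefore cancels the term $\frac12\rho_j$ in (14), leaving $\mathbb E_jG_{j+1}\le e^{\lambda h^2}G_j$.

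Suppose instead that $\|\mathbf z_j\|>r$. Then $\mathbf e_j=0$ and $|\mathbf v|\ge0.9r$. The quadratic form is at least $0.81r^2/1.5\ge r^2/2$, so $\mathbb E_jG_{j+1}\le e^{-\lambda r^2/4}=H^{-4}$. This proves (15).

Since $G_\tau\le H^{-4}$, iterating (15) yields $\mathbb EG_H\le e(H+1)H^{-4}$. If neither (a) nor (b) occurs, then $G_H\ge e^{-\lambda r^2/8}=H^{-2}$. By Markov's inequality this has probability at most $e(H+1)/H^2\le\frac12$. ∎

The next lemma shows that uncertainty met during a quiet episode is reflected in the equations that get added.

**Lemma 2.** $\mathbb E[A\,1_Q]\le p+8\,\mathbb E\left[\|\mathbf z_H\|^2\,1_{(c)}\right]+8h$.

**Proof:** Let $\tau$ be the first $j$ at which $\|\mathbf z_j\|\ge r$ or step $j$ is flagged, with $\tau=H$ if there is none. Let $\Psi_j=\min(\|\mathbf z_j\|^2,4r^2)$. For $j<\tau$ we have $\mathbf e_j=0$, so (7) and (14) give

$$\mathbb E_j\|\mathbf z_{j+1}\|^2=\|\mathbf z_j+\mathbf g_j\|^2+\rho_j\ge\Psi_j+\tfrac12\rho_j-h^2$$

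To bound the effect of the truncation, put $V=\|D_j\xi_j\|$. Since $\|\mathbf z_j+\mathbf g_j\|\le1.1r$,

$$\left(\|\mathbf z_{j+1}\|^2-4r^2\right)_+\le(2V^2-r^2)_+\le V^4/r^2$$

For a centered Gaussian vector, $\mathbb E_jV^4\le3\rho_j^2$. By (13) the truncation costs at most $\rho_j/4$. Thus $\mathbb E_j\Psi_{j+1}\ge\Psi_j+\rho_j/4-h^2$ for $j<\tau$. Summing over $j$,

$$\mathbb E[A\,1_Q]\le\mathbb E\sum_{j<\tau}\rho_j\le16r^2\Pr[Q^c]+4\,\mathbb E\left[\|\mathbf z_H\|^21_Q\right]+4h$$

A quiet episode ends with (b), with (c), or with no update. In the first case $\|\mathbf z_H\|<r$. In the last case $A>1$ and $\|\mathbf z_H\|<r/2$, so $4\|\mathbf z_H\|^2\le A/2$. Moving this contribution to the left and using Lemma 1,

$$\mathbb E[A\,1_Q]\le72r^2p+8\,\mathbb E\left[\|\mathbf z_H\|^21_{(c)}\right]+8h$$

Finally $72r^2\le1$. ∎

### 2.6 Accuracy of the estimate, and the regret

Call an episode *regular* if

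$$\int|\varepsilon|^2dt\le\eta,\qquad\left(\int\varepsilon^{\mathsf T}d\omega\right)^2\le2\eta\ell,\qquad|\mathbf z_H|\le H$$

By (A2), (A3) and Markov's inequality, the first condition fails with probability at most $4\kappa U^2/\sqrt H$. By the exponential martingale inequality, the first holds and the second fails with probability at most $2/H$. Since $\mathbb E|\mathbf z_H|\le\frac32L+\sqrt L(U+1)\le U^2$, the third fails with probability at most $U^2/H$.

Let $R=\int|\mathbf u-\bar{\mathbf u}|^2dt$. Always $R\le4U^2$. If (9) holds at the start of the episode, then $|\hat\theta-\theta^*|\le7$, so the projection in step 1 is inactive and (10) applies. In that case $R\le A$ on $Q$.

For $C$ large, the hypothesis of Theorem 1 gives $\Delta^2\le r^2/(8000\,\Gamma U^2)$. The same bound holds for $H^{-1/2}\le U^{-6}$. Hence $\eta\le r^2/(2000\,\Gamma U^2)$. In a regular episode, (5) and the Cauchy-Schwarz inequality then give

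$$\zeta^2\le3\eta(3\ell+R) \tag{17}$$

Divide the equation added in episode $i$ by its scale. Let $\mathbf f_i$ be the resulting row, and write the resulting right-hand side as $\theta^{*\mathsf T}\mathbf f_i+\nu_i+\zeta_i$. Here $\nu_i$ is the scaled return noise, which is zero for type (a), and $\zeta_i$ is the remaining error. If no equation is added, all three are zero.

We use the self-normalized inequality [1, Theorem 1]. It states that if the $\mathbf f_i$ are predictable, the $\nu_i$ are conditionally $\bar\sigma$-sub-Gaussian, and $P=P_0+\sum_{i\le k}\mathbf f_i\mathbf f_i^{\mathsf T}$ for a fixed $P_0\succ0$, then with probability at least $1-\delta$, for all $k$,

$$\Big\|\sum_{i\le k}\mathbf f_i\nu_i\Big\|^2\le\bar\sigma^2\left(\log\frac{\det P}{\det P_0}+2\log\frac1\delta\right) \tag{18}$$

Each row and its scale are determined before the return is seen. So (18) applies with $\bar\sigma=\sigma/s_1$ and $\delta=1/H$.

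Let $\mathcal G_k$ be the event that episodes $1,\dots,k-1$ are regular and that (18) holds after each of them. The bounds above give

$$\Pr[\mathcal G_{N+1}^c]\le8N\kappa U^2/\sqrt H\le1/(NU^2) \tag{19}$$

**Lemma 3.** *On $\mathcal G_k$, inequality (9) holds after $k-1$ episodes. Among these episodes at most $8s_1^2\Gamma/r^2$ end with (a) or (b), and the sum of $\|\mathbf z_H\|^2$ over those ending with (c) is at most $2s_0^2\Gamma$.*

**Proof:** Rows of type (a) have length $|\mathbf g_j|/\|\mathbf g_j\|\le9Lh/h^2\le H^2$. The other rows have length at most $H$. Therefore
$$\log\det(48P)\le n\log(1+48NH^4)\le\Gamma$$
Adding row $i$ multiplies $\det P$ by $1+\|\mathbf f_i\|^2$, where the norm is the one in force during episode $i$. It follows that

$$\sum_{i<k}\min\left(1,\|\mathbf f_i\|^2\right)\le2\Gamma$$

For type (a), $\|\mathbf f_i\|^2=1$. For type (b), $\|\mathbf f_i\|^2\ge r^2/(4s_1^2)$. For type (c), $\|\mathbf f_i\|^2=\|\mathbf z_H\|^2/s_0^2\le1$. This proves the two counting claims, and shows that there are at most $2\Gamma$ rows of type (a).

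We prove (9) by induction on $k$. Assume it held at the start of every earlier episode. The three types contribute to $\sum\zeta_i^2$ as follows.

- For type (a), equations (8) and (10) give $|\zeta_i|\le\rho_j/(2\|\mathbf g_j\|)\le1/(2K)$. The total is at most $2\Gamma/(4K^2)=1/32$.
- For type (b), equation (17) gives $\zeta_i^2\le15\eta U^2/s_1^2$. The total is at most $120\,\eta U^2\Gamma/r^2\le1/16$.
- For type (c) we have $R\le A\le1$, so $\zeta_i^2\le12\eta\ell/s_0^2$. The total is at most $12N\eta\ell/s_0^2\le1/16$.

Since $\sum\mathbf f_i\mathbf f_i^{\mathsf T}\preceq P$, we obtain $\|\sum\mathbf f_i\zeta_i\|^2\le\sum\zeta_i^2\le\frac14$. By (18), $\|\sum\mathbf f_i\nu_i\|^2\le2\sigma^2\Gamma/s_1^2=\frac1{16}$. Also $\|\theta^*/48\|^2\le|\theta^*|^2/48\le\frac1{16}$. Now

$$P(\hat\theta-\theta^*)=\sum\mathbf f_i\zeta_i+\sum\mathbf f_i\nu_i-\theta^*/48$$

Thus $\|P(\hat\theta-\theta^*)\|\le\frac12+\frac14+\frac14=1$, which is (9). ∎

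**Proof of Theorem 1:** We have $\frac12\int|\mathbf u-\mathbf u^*|^2dt\le R+\int|\varepsilon|^2dt$. By (A2) and (A3), the last term has expectation at most $2\Delta^2+1/N$. So (3) gives
$$\mathrm{Reg}(N)\le2N\Delta^2+1+\sum_k\mathbb ER_k$$

By (19), the events $\mathcal G_k^c$ contribute at most $4$ to the last sum. On $\mathcal G_k$ we have $R_k\le A\,1_Q+4U^21_{Q^c}$. Lemmas 1 and 2 then yield

$$\sum_k\mathbb E[R_k1_{\mathcal G_k}]\le8Nh+\mathbb E\sum_k1_{\mathcal G_k}\left(9U^2\,1_{(a)\text{ or }(b)}+8\|\mathbf z_H\|^21_{(c)}\right)$$

At most one $k$ has $\mathcal G_k$ true and $\mathcal G_{k+1}$ false, and its summand is at most $9U^2$. Lemma 3 bounds the sum of the others. Therefore

$$\mathrm{Reg}(N)=O\left(N\Delta^2+U^2s_1^2\Gamma/r^2+s_0^2\Gamma\right)=O\left(\sigma^2L\ell^2\Gamma^4+\ell\,\Gamma\Delta^2N\right)$$

Since $\ell=O(\Lambda)$ and $\Gamma=O(d^2\Lambda)$, this is (12).

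For the last claim, run the sampled policy $\mathbf w_k$ on the same Brownian path as episode $k$. The two runs coincide on $Q$, and both controls are bounded by $U$. Hence the same bounds on $R$ and on $\mathbb E\int|\varepsilon|^2dt$ apply. ∎

## 3 Problems that are not linearly-solvable

The performance formula (3) holds for control-affine systems with quadratic control cost whatever the noise is. One might therefore expect Theorem 1 to extend to all such systems. We now show that it fails on both sides of the noise condition. The symbols of Sections 2.3–2.6 are free for reuse.

### 3.1 Less noise and more noise

Consider two modifications of the setting.

- **No noise.** The input is $dX=\mathbf u\,dt$, and (2) holds with ordinary integrals.
- **Extra noise.** The input is $dX=\mathbf u\,dt+d\omega$, and the system is also driven by independent fair coin flips, which the learner sees. The right side of (2) has an additional term $Y$, with $|Y|\le L$, whose mean is zero under every control.

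In both cases (3) holds, so $\mathbf u^*$ is still optimal. The protocol is unchanged. A learner is now a randomized Turing machine which reads its observations to as many bits as it requests, with arbitrary rounding.

**Theorem 2.** *Fix either modification and any $\alpha>0$. Suppose a learner runs in time $\mathrm{poly}(d,m,L,\kappa,N)$ and achieves*
$$\mathrm{Reg}(N)\le\mathrm{poly}(d,m,L,\kappa)\,N^{1-\alpha}$$
*on every problem satisfying (A1)–(A3) with $\Delta=0$ and standard normal return noise. Then* NP = RP.

As in [7], the cost-to-go will be a low-degree polynomial evaluated at a satisfying assignment of a Boolean formula. As in [7, 17], the information in it will vanish before the return is paid. The new difficulty is that the controls are continuous and their cost is fixed, so the learner can push back. We therefore arrange for the controls to act only tangentially to spheres, while the drift points inward.

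The hard systems have coefficients which are held constant over a fine time grid. This form of dependence on the past is also allowed in Theorem 1.

### 3.2 Polynomials with hidden values

Fix a satisfiable 3-SAT formula with $k$ variables, where $k$ is large, and a satisfying assignment $s\in\{\pm1\}^k$. Let $\mathcal P$ be the space of multilinear polynomials of degree at most 4 on $\{\pm1\}^k$, and let $d\le k^4$ be its dimension. The inner product $\langle f,g\rangle$ is the average of $fg$, with norm $|\cdot|$. The monomials are orthonormal, so $|f(s)|\le\sqrt d\,|f|$.

For a set $A$ of at most four variables and an assignment $a$ to them, let $1_{A,a}\in\mathcal P$ be the corresponding indicator. A *block* is a set of exactly four variables. Let $\mathcal K$ be spanned by the constant $1$ and by those $1_{A,a}$ for which $A$ is a block and $a$ violates a clause contained in $A$. For $f\in\mathcal K$, the value $f(s)$ can be computed by linear algebra without knowing $s$, because these indicators vanish at $s$.

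For $\psi\in\mathcal K^\perp$ define the *entries* $\psi[A,a]=\langle\psi,1_{A,a}\rangle$. The 16 entries of a block sum to zero, have magnitude at most $|\psi|/4$, and vanish on violating assignments. A *pair* $e=(A,a,b)$ consists of a block and two distinct assignments to it. Its depth is

$$\mu_e=\max\big(0,\ \min(-\psi[A,a],\,-\psi[A,b])\big)$$

Let $\gamma=1/(3200\sqrt d)$, and call $\psi$ *revealing* if $\mu_e<\gamma|\psi|$ for every pair.

**Lemma 4.** *From a revealing $\psi$ one can compute a satisfying assignment in polynomial time.*

**Proof:** Scale $\psi$ so that its largest block entry has magnitude 1. Each coefficient of $\psi$ is a signed sum of the entries of one block, so $|\psi|\le16\sqrt d$. Hence every block has at most one entry that is $\le-1/200$. Call such an entry *exceptional*.

Take a block $A$ with an entry of magnitude 1. Its positive entries sum to at least 1 and its negative entries sum to at most $-1$, so it has an exceptional entry, say at $a$. Every assignment with a positive entry differs from $a$ in some variable. So for some $i\in A$, the positive entries whose assignments differ from $a$ at $i$ sum to at least $1/4$. Writing $t_i=a_i$,
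$$\psi[\{i\},t_i]=-\psi[\{i\},-t_i]\le-\tfrac14+\tfrac8{200}<-\tfrac15$$

For each $j\ne i$, the smaller of the two entries $\psi[\{i,j\},(t_i,\pm1)]$ is below $-1/10$. Choose $t_j$ with $\psi[\{i,j\},(t_i,t_j)]\le-1/20$. The slack allows $\psi$ to be known only approximately.

Let $A'$ be any block containing $i$, and let $j\in A'\setminus\{i\}$. The entry just chosen is a sum of four entries of $A'$. One of them is at most $-1/80$ and is therefore exceptional. Since $A'$ has only one exceptional entry, its assignment agrees with $t$ on all of $A'$. That entry is nonzero, so $t$ violates no clause in $A'$. Every clause lies in some block containing $i$, so $t$ satisfies the formula.

The algorithm tries all $2k$ choices of $(i,t_i)$, takes the smaller entry for each $j$, and checks the result. ∎

When $\psi$ is not revealing, it has a deep pair, which supplies the inward drift. If $\mu_e=0$ let $p_e^0=0$. Otherwise let

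$$p_e^0=\mu_e^2\left(\frac{1_{A,a}}{\psi[A,a]}-\frac{1_{A,b}}{\psi[A,b]}\right)$$

The two indicators have disjoint supports, both entries are negative, and one of them equals $-\mu_e$. Hence $(p_e^0)^2\in\mathcal P$ and

$$\langle\psi,p_e^0\rangle=0,\qquad\langle\psi,(p_e^0)^2\rangle\le-\mu_e^3,\qquad\max_x|p_e^0(x)|\le\mu_e\le|\psi|/4 \tag{20}$$

Moreover $p_e^0$ is Lipschitz in $\psi$ with an absolute constant. This is because $\min(x,y)^2/x$ has bounded partial derivatives on the positive quadrant and tends to zero at its boundary.

### 3.3 The control problem

The state is a polynomial $\phi\in\mathcal P$, initially zero. Let $\psi$ be its projection onto $\mathcal K^\perp$. There is one control channel for each variable and one for each pair, giving $m=\mathrm{poly}(k)$ channels.

Time is divided into fine steps of length $\delta$, a negative power of two chosen below. At the start of a fine step, each channel $e$ is assigned a polynomial $p_e$. With $X_e'$ denoting the increment of the input in that channel over the step, the state is updated as

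$$\phi\leftarrow\phi+\sum_e\left(p_eX_e'+\tfrac\delta2\,p_e^2\right) \tag{21}$$

The state cost $S$ is the final polynomial evaluated at $s$.

To define the $p_e$, let $t_0=2^{-\lceil\log_2(k+1)\rceil}$ and

$$v=\frac{64}{\gamma^3t_0},\qquad R=\frac{64m^2k}{\gamma^3}$$

Let $\chi$ equal 1 on $[0,2]$, equal 0 on $[4,\infty)$, and be linear in between. An episode consists of an opening followed by $I\le k$ rounds, each of duration $t_0$. Polynomials not specified below are zero.

1. In the opening, the channel of variable $j$ has $p_j(x)=\chi(4|\psi|/R)\,x_j$.
2. In round $i$, each pair has $p_e=\chi(|\psi|/R_i)\sqrt{v/R_i}\;p_e^0$. With no noise $R_i=2^{1-i}R$, and with extra noise $R_i=R$.
3. With extra noise, each round ends with the update $\phi\leftarrow\phi\pm\chi(|\psi|/R)\,\psi$, where the sign is a fair coin flip.

Evaluating (21) at $s$ and summing over the steps gives (2), with $c^*=0$ and $u_e^*=-p_e(s)$. The coin flips contribute a zero-mean term with $|Y|\le4kR\sqrt d$.

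Let row $e$ of $\Phi$ be $-\sqrt d$ times the coefficient vector of $p_e$. Let $\mathbf w^*$ list the values of the monomials at $s$, divided by $\sqrt d$. Then (A2) holds with $\Delta=0$. By (20), $\max_x|p_e(x)|\le\sqrt{vR_i}$ in round $i$. So (A1) and $|Y|\le L$ hold with $L=dmvR$.

For (A3), there is no error if $1/H\le\delta$. Otherwise the sampling times lie on the fine grid. Within round $i$, the matrix $\Phi$ is Lipschitz in $\psi$ with constant $\mathrm{poly}(k)/\sqrt{R_i}$. Under a control bounded by $U$, the mean-square change of $\psi$ within a sampling interval is at most $\mathrm{poly}(k)R_i(1+U)^2/H$. The factors $R_i$ cancel. The opening satisfies the same bounds with $R_i$ replaced by 1. At most $k+1$ sampling intervals contain the end of the opening or of a round, and each contributes at most $4L/H$. Thus (A3) holds with $\kappa=\mathrm{poly}(k)$.

The parameters $d,m,L,\kappa$ do not depend on $\delta$ or $I$, so these two can be chosen last.

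### 3.4 Simulating the learner without the assignment

**Proof of Theorem 2:** Choose $N=\mathrm{poly}(k)$ so that the promised regret is at most $Nt_0/400$. Let $T=\mathrm{poly}(k)$ bound the learner's running time, and hence its number $H$ of sampling times. Set $I=\lceil\log_2(200NR\sqrt d)\rceil$, which is at most $k$ for large $k$. Every $R_i$ is then at least $1/\mathrm{poly}(k)$. We will take $\delta=1/\mathrm{poly}(k)$.

Call a run of the learner *typical* if it has the following properties. The last two concern only the case of extra noise.

- The sum of $\int|\mathbf u-\mathbf u^*|^2dt$ over all episodes is less than $Nt_0/2$.
- Every coordinate of $\omega$ changes by at most $\sqrt{k\delta}$ on each fine step, and stays in $[-\sqrt k,\sqrt k]$ during each opening.
- Every episode contains a coin flip with negative sign.

By (3) and Markov's inequality, the first property fails with probability at most $1/100$. The second fails with probability at most $\mathrm{poly}(k)e^{-k/2}$, and the third with probability at most $N2^{-I}\le1/200$. In a typical run every control satisfies $|\mathbf u|\le U=\sqrt{T(N+2L)}$, because it is held for time at least $1/T$.

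Say that an *exposure* occurs if, at a fine step of some round $i$, the polynomial $\psi$ is revealing and $|\psi|\ge R_i/2$. We claim that in a typical run, every episode without an exposure ends with

$$|\psi(s)|\le\frac1{100N} \tag{22}$$

Consider a fine step of round $i$ with $|\psi|\le2R_i$, so that the cutoff $\chi$ equals 1. Let $F$ be the increment in (21), and let $\psi'$ be the next value of $\psi$. By (20), the terms linear in the input are orthogonal to $\psi$. Hence

$$|\psi'|^2\le|\psi|^2+\delta\sum_e\langle\psi,p_e^2\rangle+|F|^2 \tag{23}$$

Put $\beta=\delta v\gamma^3R_i^2/16$. We have

$$|F|\le m\sqrt{vR_i}\left(U\delta+\sqrt{k\delta}\right)+\tfrac12\delta mvR_i$$

where the term $\sqrt{k\delta}$ is absent when there is no noise. With extra noise, the choice of $R$ gives $|F|^2\le\beta/2+\mathrm{poly}(k)\delta^2$. With no noise, $|F|^2\le\mathrm{poly}(k)\delta^2$. Choose $\delta=1/\mathrm{poly}(k)$, dividing $t_0$, so that $|F|^2\le\beta\le R_i^2/2$ in every round, and so that each step of the opening changes $\psi$ by at most $R$.

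If $|\psi|<R_i/2$, then (23) gives $|\psi'|\le R_i$. Otherwise $\psi$ is not revealing, so some pair has $\mu_e\ge\gamma R_i/2$. By (20) the middle term of (23) is at most $-2\beta$, and so $|\psi'|^2\le|\psi|^2-\beta$. A round has $t_0/\delta$ steps, and $\beta t_0/\delta=4R_i^2$. Thus a round which starts with $|\psi|\le2R_i$ ends with $|\psi|\le R_i$.

The opening ends with $|\psi|\le2R$, because its polynomials vanish once $|\psi|\ge R$. With no noise, induction over the rounds gives finally $|\psi|\le R_I\le1/(100N\sqrt d)$. With extra noise, each coin flip replaces $\psi$ by $2\psi$ or by $0$, so every round starts with $|\psi|\le2R$. After the first negative sign, $\psi$ stays zero. This proves (22).

We can now simulate the learner using only the formula. The states and features do not depend on $s$. In place of the true return, the simulator supplies $(\phi-\psi)(s)+\nu$, which it can compute because $\phi-\psi\in\mathcal K$. It applies the algorithm of Lemma 4 at every fine step. After each episode it also tests the assignment

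$$\hat s_j=-\operatorname{sign}\int_0^{t_0}u_j\,dt,\qquad j=1,\dots,k \tag{24}$$

Couple the simulated run to a true run by using the same Brownian motion, coin flips and learner randomness, and by coupling the returns maximally. Two unit-variance normal distributions whose means differ by at most $1/(100N)$ are within that distance in total variation. So the probability that the runs first separate at an episode satisfying (22) is at most $1/100$. With probability at least $0.9$, therefore, the simulator either meets an exposure or reproduces an entire typical run.

In the first case Lemma 4 yields a satisfying assignment. In the second, some episode has $\int|\mathbf u-\mathbf u^*|^2dt<t_0/2$. During the opening of that episode each $p_j^2$ is a constant polynomial. By induction over the fine steps the cutoff stays equal to 1, since

$$|\psi|\le|(X_1,\dots,X_k)|\le\sqrt k+1+k\le R/2$$

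Hence $u_j^*=-s_j$ throughout the opening. The Cauchy-Schwarz inequality gives $\left|\int_0^{t_0}u_j\,dt+s_jt_0\right|<t_0$, so (24) returns $s$.

The simulation has polynomially many steps. We abort it if a control or a Brownian increment exceeds its bound for typical runs. Each update is then Lipschitz with a polynomial constant, so polynomially many bits of precision suffice, both for the state and for the Gaussian samples. The simulator accepts only after verifying a satisfying assignment, so it never accepts an unsatisfiable formula. Thus 3-SAT is in RP. ∎

## 4 Summary

The condition that makes the Bellman equation linear also has a computational consequence. Under (A1)–(A3) and the protocol of Section 2.2, a linear policy class which contains the optimal control can be searched globally in polynomial time, even though the cost may have suboptimal local minima. Removing the noise, or adding coin flips outside the control channel, destroys this property unless NP = RP.

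The method uses the two objects identified in [15], the auxiliary features and the Fisher information. Comparing them tells us when a Gauss-Newton equation can be trusted. When none can, the noise produces information about the policy error, and a repulsive control preserves that information until the return is observed.

The guarantee is for finite horizons, whereas [15] treats average cost, and it does not establish convergence of the unmodified iteration proposed there. The exponents and the sampling rate are large and have not been optimized. It remains open whether observation of the input can be dispensed with, and how far the threshold on the approximation error can be raised.
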